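# A short convergence proof for the quadratic regularization projected alternating Barzilai–Borwein method

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratic regularization projected alternating Barzilai–Borwein (QRPABB) method of Huang, Liu and Zhou minimizes, over a closed convex set, a function that is bounded below and has a Lipschitz continuous gradient. It uses the Zhang–Hager nonmonotone line search with averaging parameters bounded away from one. We give a short, self-contained proof of its three convergence theorems. The proof rests on one estimate: measured from the reference value of the line search, the actual reduction is at least a fixed fraction of the reduction predicted by the linear model. Stationarity of accumulation points follows at once. For a convex objective that attains its minimum, a telescoping sum bounds the objective error by $a/(k+1)$. If the objective also has quadratic growth, the Cauchy–Schwarz inequality gives R-linear convergence. The constants are explicit, and no level set is assumed to be bounded.

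**Keywords** Constrained optimization · Projected Barzilai–Borwein method · Nonmonotone line search · Sublinear convergence · Linear convergence

## 1 Introduction

The problem studied in this paper is

$$\min\ f(x)\quad \text{s.t.}\quad x\in\Omega. \tag{1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is of class $C^1$ near $\Omega$. Our standing assumptions are that $f_*:=\inf_\Omega f$ is finite and that $\nabla f$ is $L_f$-Lipschitz on $\Omega$. We write $P$ for the Euclidean projection onto $\Omega$ and $X_*$ for the possibly empty solution set. A point $x\in\Omega$ is stationary if $\nabla f(x)^T(y-x)\ge0$ for all $y\in\Omega$.

The stepsizes of Barzilai and Borwein (BB) [3] were brought to problem (1) by Birgin, Martínez and Raydan [6]. Dai and Fletcher [7] alternated the two BB stepsizes on box-constrained quadratic problems. The QRPABB method of Huang, Liu and Zhou [12] places a quadratic regularization step before each projected BB step and uses the nonmonotone line search of Zhang and Hager [18]. The main result of [12] has three parts, Theorems 1–3 of that paper. Accumulation points are stationary. If $f$ is convex and the initial level set is bounded, then $f(x_k)-f_*\le a/(k+1)$. If in addition $f$ grows quadratically away from its minimizer, then $f(x_k)-f_*\le\theta^k(f(x_0)-f_*)$ for some $\theta\in(0,1)$.

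The two rates are the difficult part. The line search guarantees the decrease of a reference value, but by an amount that need not be comparable with the error in that value. The analysis in [12], which follows Hager, Phan and Zhang [10], introduces a second averaged sequence and shows that it tends to $f_*$. It then optimizes an interpolation parameter and solves a quadratic recursion that holds beyond an unspecified index. For the linear rate it distinguishes long from short directions and splits the second case again. A distinction of this kind already appears in [18], and it is still used in the recent work of Ansari et al. [1, Theorem 4.1].

Rates are also known for related nonmonotone methods, see [2,9,11]. Qian et al. [16] and Kanzow and Lehmann [14] treat the Zhang–Hager rule under the Kurdyka–Łojasiewicz property, which covers nonconvex problems but takes a much longer analysis. Closest to our treatment of the convex case are Ferreira, Lemes and Prudente [8]. They use quasi-Fejér convergence, as Iusem [13] did for the monotone search, and obtain convergence of the iterates and an $O(1/k)$ complexity bound without compact level sets. Their method allows the Zhang–Hager rule and has no regularization step.

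In this paper we remove the difficulty by measuring progress with a different quantity: the gap $\Delta_k$ between the reference value and the linear model at the projected point. We show, without convexity, that the reference value drops by a fixed multiple of $\Delta_k$. The error in the reference value is $\Delta_k$ plus the error of the linear model, and the classical three-point inequality bounds the latter. Summing this bound gives the sublinear rate, and applying the Cauchy–Schwarz inequality to it gives the linear rate. The auxiliary sequence, the interpolation parameter, the quadratic recursion and the distinction between long and short directions all disappear.

The tools are known. The three-point inequality and its telescoping are standard for monotone gradient methods, see [4]. Counting the actual reduction from a reference value and comparing it with a predicted one is familiar from nonmonotone trust region methods [17]. Inequalities (26)–(30) of [12] already combine the descent lemma with the acceptance test. Our contribution is to isolate the estimate for $\Delta_k$ and to derive all three theorems directly from it.

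Section 2 recalls the method. Section 3 contains the proofs, with the theorems numbered as in [12], and Section 4 concludes.

## 2 Quadratic regularization projected alternating Barzilai–Borwein method

Given $x_k\in\Omega$ and a weight $L_k>0$, the quadratic model

$$\phi_k(x)=f(x_k)+\nabla f(x_k)^T(x-x_k)+\frac{L_k}{2}\|x-x_k\|^2 \tag{2}$$

is minimized over $\Omega$ at $\tilde z_k=P(x_k-\nabla f(x_k)/L_k)$. The method of [12] reads as follows.

**Algorithm 1**

**Step 1.** Fix $\sigma,\sigma_1,\sigma_2,\rho\in(0,1)$, $\eta>1$, $0<\alpha_{\min}<\alpha_{\max}$, $0\le\gamma_{\max}<1$, $L_0>0$ and $x_0\in\Omega$. Put $k=0$.

**Step 2.** Stop if $\tilde z_k=x_k$. Otherwise compute
$$r_k=\frac{f(\tilde z_k)-f(x_k)-\nabla f(x_k)^T(\tilde z_k-x_k)}{\frac12L_k\|\tilde z_k-x_k\|^2}.$$
Take $z_k=\tilde z_k$ if $r_k\le1$, and $z_k=x_k$ if $r_k>1$.

**Step 3.** Let $L_{k+1}$ be $\sigma_1L_k$, $L_k$ or $\eta L_k$ according as $r_k\le\sigma_2$, $\sigma_2<r_k\le1$ or $r_k>1$.

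**Step 4.** Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and put $d_k=P(z_k-\alpha_k\nabla f(z_k))-z_k$. Let $\lambda_k$ be the first number $t$ among $1,\rho,\rho^2,\dots$ with
$$f(z_k+td_k)\le f_k^r+\sigma t\,\nabla f(z_k)^Td_k. \tag{3}$$

**Step 5.** Put $x_{k+1}=z_k+\lambda_kd_k$, increase $k$ by one and return to Step 2.

The reference values in (3) are given by $f_0^r=f(z_0)$, $Q_0=1$ and

$$Q_{k+1}=\gamma_kQ_k+1,\qquad f_{k+1}^r=\Big(1-\frac1{Q_{k+1}}\Big)f_k^r+\frac{f(z_{k+1})}{Q_{k+1}}, \tag{4}$$

where $\gamma_k\in[0,\gamma_{\max}]$. By induction, $1\le Q_k\le1/(1-\gamma_{\max})$. The condition $\gamma_{\max}<1$ in Step 1 is a hypothesis of all three theorems of [12]. In that paper $\alpha_k$ is the alternating BB stepsize truncated to $[\alpha_{\min},\alpha_{\max}]$, and our proofs cover every choice in this interval.

If the method stops, then $x_k$ is stationary. To treat all runs together, we let it continue with $z_k=x_k$ and $L_{k+1}=L_k$, so that $d_k=0$ and $x_{k+1}=x_k$.

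All iterates lie in $\Omega$. The only property of Steps 2 and 3 that we use is

$$z_k=x_k,\qquad\text{or}\qquad z_k=\tilde z_k\ \text{ and }\ f(z_k)\le\phi_k(z_k). \tag{5}$$

Since $\phi_k(\tilde z_k)\le\phi_k(x_k)=f(x_k)$, it implies

$$f(z_k)\le f(x_k). \tag{6}$$

## 3 Convergence

### 3.1 Global convergence

We start from two textbook facts, the optimality condition for a projection and the descent lemma.

**Lemma 1** [5] *Let $y,z\in\Omega$, $\alpha>0$ and $d=P(z-\alpha\nabla f(z))-z$. Then*

$$(d+\alpha\nabla f(z))^T(y-z-d)\ge0, \tag{7}$$

$$f(y)\le f(z)+\nabla f(z)^T(y-z)+\frac{L_f}{2}\|y-z\|^2. \tag{8}$$

Define the predicted reduction, counted from the reference value, by

$$\Delta_k=f_k^r-\big(f(z_k)+\nabla f(z_k)^Td_k\big), \tag{9}$$

and set

$$K=\max\Big\{1,\frac{L_f\alpha_{\max}}2\Big\},\qquad \bar\lambda=\frac{\rho(1-\sigma)}K,\qquad c=\frac{(1-\gamma_{\max})\sigma\bar\lambda}3 .$$

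The main estimate says that every iteration achieves a fixed fraction of $\Delta_k$.

**Lemma 2** *For every $k\ge0$ the line search terminates, and*

$$f(z_k)\le f_k^r,\qquad \|d_k\|^2\le\alpha_k\Delta_k,\qquad \lambda_k\ge\bar\lambda, \tag{10}$$

$$\max\{f(x_{k+1}),\,f_{k+1}^r\}\le f_k^r-c\Delta_k. \tag{11}$$

*Proof* We argue by induction, assuming $f(z_k)\le f_k^r$, which holds for $k=0$. Put $p=-\nabla f(z_k)^Td_k$. Taking $y=z=z_k$ in (7) gives $\|d_k\|^2\le\alpha_kp\le\alpha_k\Delta_k$. Hence, by (8),

$$f(z_k+td_k)\le f(z_k)-tp+Kt^2p,\qquad t\in[0,1]. \tag{12}$$

So (3) holds whenever $0<t\le(1-\sigma)/K$, and the search ends with $\lambda_k\ge\bar\lambda$.

Let $D=f_k^r-f(x_{k+1})$ be the actual reduction. By (3), $D\ge\sigma\lambda_kp\ge0$. Using (12) at $t=\lambda_k\le1$ and then $K\le1/\bar\lambda$, we find

$$\begin{aligned}\Delta_k&=D+p+\big(f(x_{k+1})-f(z_k)\big)\le D+p+K\lambda_kp\\ &\le\Big(1+\frac1{\sigma\lambda_k}+\frac K\sigma\Big)D\le\frac{3D}{\sigma\bar\lambda}.\end{aligned}$$

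Thus $c\Delta_k\le(1-\gamma_{\max})D\le D/Q_{k+1}\le D$, which proves (11) for $f(x_{k+1})$. Finally, $f(z_{k+1})\le f_k^r-D$ by (6), so the average (4) satisfies

$$f(z_{k+1})\le f_{k+1}^r\le f_k^r-D/Q_{k+1}\le f_k^r-c\Delta_k .$$

This gives the rest of (11) and closes the induction. □

From now on let $e_k=f_k^r-f_*$ and $E=f(x_0)-f_*$. By Lemma 2 and (6), we have $\Delta_k\ge0$ and $E\ge e_0\ge e_1\ge\dots\ge0$. Summing (11) yields

$$\sum_{k=0}^\infty\Delta_k\le\frac Ec. \tag{13}$$

**Theorem 1** *All accumulation points of the sequences $\{z_k\}$ and $\{x_k\}$ of Algorithm 1 are stationary for* (1).

*Proof* By (10) and (13), $d_k\to0$, and therefore $d_k/\alpha_k\to0$. For each $y\in\Omega$, (7) gives

$$\big(d_k/\alpha_k+\nabla f(z_k)\big)^T(y-z_k-d_k)\ge0.$$

Along a subsequence with $z_k\to\bar z\in\Omega$, this becomes $\nabla f(\bar z)^T(y-\bar z)\ge0$. Since $\|x_{k+1}-z_k\|\le\|d_k\|$, the two sequences have the same accumulation points. □

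### 3.2 Rate of convergence

Both rates use convexity of $f$ only through the classical three-point inequality (compare [4, Lemma 2.3]), whose proof we include.

**Lemma 3** *Let $f$ be convex on $\Omega$, let $x_*\in X_*$, and let $z,\alpha,d$ be as in Lemma 1. Then*

$$2\alpha\Big[f(z)+\nabla f(z)^Td+\frac{\|d\|^2}{2\alpha}-f_*\Big]\le\|z-x_*\|^2-\|z+d-x_*\|^2. \tag{14}$$

*Proof* Convexity and (7) with $y=x_*$ give

$$\alpha\big[f(z)+\nabla f(z)^Td-f_*\big]\le\alpha\nabla f(z)^T(z+d-x_*)\le d^T(x_*-z-d).$$

Twice the last term equals $\|z-x_*\|^2-\|z+d-x_*\|^2-\|d\|^2$. □

By (9), $f(z_k)+\nabla f(z_k)^Td_k-f_*=e_k-\Delta_k$. Applied to Step 4, Lemma 3 therefore gives

$$2\alpha_k(e_k-\Delta_k)\le\|z_k-x_*\|^2-\|z_k+d_k-x_*\|^2. \tag{15}$$

We obtain the sublinear rate by summing this inequality.

**Theorem 2** *Suppose that $f$ is convex on $\Omega$ and has a minimizer $x_*\in X_*$. Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

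$$f(x_k)-f_*\le\frac a{k+1},\qquad\text{where}\quad a=E+\frac{\|x_0-x_*\|^2+2\alpha_{\max}E/c}{2\bar\lambda\alpha_{\min}}.$$

*Proof* First, $\|z_k-x_*\|\le\|x_k-x_*\|$. Indeed, if $z_k\ne x_k$, apply (14) with $z=x_k$ and $\alpha=1/L_k$. By (5), the bracket is $\phi_k(z_k)-f_*\ge f(z_k)-f_*\ge0$.

Next, convexity of the squared norm, (15) and $\bar\lambda\le\lambda_k\le1$ give

$$\begin{aligned}\|x_{k+1}-x_*\|^2&\le(1-\lambda_k)\|z_k-x_*\|^2+\lambda_k\|z_k+d_k-x_*\|^2\\ &\le\|z_k-x_*\|^2-2\lambda_k\alpha_k(e_k-\Delta_k)\\ &\le\|x_k-x_*\|^2-2\bar\lambda\alpha_{\min}e_k+2\alpha_{\max}\Delta_k.\end{aligned} \tag{16}$$

Summing over $k$ and using (13), we obtain $E+\sum_{j\ge0}e_j\le a$. By (11), each of the $k+1$ numbers $E,e_0,\dots,e_{k-1}$ is at least $f(x_k)-f_*$. Hence $(k+1)(f(x_k)-f_*)\le a$. □

For the linear rate we use (15) at a single iteration.

**Theorem 3** *Suppose that $f$ is convex on $\Omega$, that $X_*\neq\emptyset$, and that for some $\tau>0$*

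$$f(z)\ge f_*+\tau\operatorname{dist}(z,X_*)^2\qquad\text{for all }z\in\Omega. \tag{17}$$

*Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*

$$f(x_k)-f_*\le\theta^k\big(f(x_0)-f_*\big),\qquad\text{where}\quad\theta=1-\frac{c\,\tau\alpha_{\min}}{1+2\tau\alpha_{\min}}\in(0,1).$$

*Proof* Let $x_*$ be a point of the closed set $X_*$ nearest to $z_k$. By (17) and (10), $\tau\|z_k-x_*\|^2\le e_k$ and $\|d_k\|^2\le\alpha_k\Delta_k$. The right side of (15) is at most $2\|d_k\|\,\|z_k-x_*\|$, so

$$e_k-\Delta_k\le\frac{\|d_k\|\,\|z_k-x_*\|}{\alpha_k}\le\sqrt{\frac{e_k\Delta_k}{\tau\alpha_{\min}}}\le\frac{e_k}2+\frac{\Delta_k}{2\tau\alpha_{\min}}.$$

This rearranges to $c\Delta_k\ge(1-\theta)e_k$. By (11), both $e_{k+1}$ and $f(x_{k+1})-f_*$ are then at most $\theta e_k$. The claim follows because $e_0\le E$. □

Theorem 2 contains [12, Theorem 2], where the level set $\{x\in\Omega: f(x)\le f(x_0)\}$ is also assumed bounded. The growth condition of [12, Theorem 3] is the case $X_*=\{x_*\}$ of (17), and it holds for every strongly convex $f$. By (6), both bounds remain true with $z_k$ in place of $x_k$ on the left, which is the corollary in [12]. The convergence results of that paper are thus all proved.

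Inequality (16) gives a little more, by the usual arguments for quasi-Fejér sequences [8,13] and for summable monotone errors [15].

**Corollary 1** *If $f$ is convex on $\Omega$ and $X_*\ne\emptyset$, then $f(x_k)-f_*=o(1/k)$ and $\{x_k\}$ converges to a point of $X_*$.*

*Proof* As in the proof of Theorem 2, $\frac k2(f(x_k)-f_*)\le\sum_{j=\lfloor k/2\rfloor}^{k-1}e_j$. This tends to zero because $\sum_je_j<\infty$.

For $k\ge j$ and any $x_*\in X_*$, (16) gives

$$\|x_k-x_*\|^2\le\|x_j-x_*\|^2+2\alpha_{\max}\sum_{i\ge j}\Delta_i .$$

So $\{x_k\}$ is bounded and has an accumulation point $\bar x$, which lies in $X_*$ by Theorem 1 and convexity. With $x_*=\bar x$, a suitable choice of $j$ makes the right side arbitrarily small. Hence $x_k\to\bar x$. □

## 4 Conclusions

For objectives that are bounded below and have a Lipschitz continuous gradient, the convergence theory of the QRPABB method with $\gamma_{\max}<1$ follows from the single estimate (11) and standard facts about projected gradient steps. The estimate gives stationarity of accumulation points directly. Combined with the three-point inequality, it gives the sublinear rate for convex objectives that attain their minimum, and the R-linear rate when they also have quadratic growth. Both bounds hold from the first iteration, with explicit constants and without a bounded level set. The method itself is unchanged, and we refer to [12] for its numerical performance.
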